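# A Dimension-Dependent Residual Exponent for Averaging Schemes in Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the averaging (Krasnosel'skii–Mann) scheme for a self-map of a closed convex subset of $R^n$, $n\ge2$, that is nonexpansive in a Euclidean norm and has a fixed point. For steps $\alpha_k\in(0,1)$ with $\tau_k=\sum_{j<k}\alpha_j(1-\alpha_j)\to\infty$, the residual is known to be $o(\tau_k^{-1/2})$. No larger exponent is valid at all iterations, even in the plane. We show, however, that no single run can stay close to this slow rate. Let $m=\lfloor n/2\rfloor$ and
$$b_m=\min_{\lambda\ge1}\frac{\lambda^m+2}{2(\lambda^{m-1}+1)}=\frac12+(1+o(1))\frac{\ln n}{n}.$$
For every $\beta<b_m$, the residual is $O(\tau_k^{-\beta})$ along a subsequence, and we control the gaps in this subsequence independently of the map. In every odd dimension $n\ge9$, the exponent $b_m$ is the best possible. We apply these results to projection and proximal algorithms.

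## 1 Introduction

Many algorithms for equilibrium and optimization problems search for a fixed point of a nonexpansive map. Iterating such a map can produce cycles, and averaging is the usual remedy. Let $K\subseteq R^n$ be closed and convex, and let $T:K\to K$. Given $x_1\in K$ and weights $a_k>0$, the averaging scheme is
$$x_{k+1}=\frac{a_1x_1+a_2T(x_1)+\dots+a_{k+1}T(x_k)}{a_1+\dots+a_{k+1}}=(1-\alpha_k)x_k+\alpha_kT(x_k),\tag{1}$$
where $\alpha_k=a_{k+1}/(a_1+\dots+a_{k+1})$. Magnanti and Perakis [15, Theorem 1] proved that $x_k$ converges to a fixed point under the following hypothesis.

**(H)** The map $T$ has a fixed point and is nonexpansive in a norm $\|x\|_G=(x^tGx)^{1/2}$, with $G$ symmetric and positive definite. Moreover, $\sum_k\min(\alpha_k,1-\alpha_k)=\infty$.

How slow can this convergence be? Set
$$r_k=\|x_k-T(x_k)\|_G,\qquad \tau_k=\sum_{j<k}\alpha_j(1-\alpha_j),$$
and let $d$ be the distance from $x_1$ to the set of fixed points. The step condition in (H) says that $\tau_k\to\infty$. For constant steps, $\tau_k$ is proportional to $k-1$.

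The scheme originates with Mann [16] and Krasnosel'skii [13]. Groetsch [10] and Reich [18] used the same step condition in uniformly convex spaces. The bound $r_k\le d/\sqrt{\tau_k}$ goes back, for proximal iterations, to Brézis and Lions [5]. Baillon and Bruck [1] and Cominetti, Soto and Vaisman [6] obtained the same order in arbitrary norms. Davis and Yin [8] and Matsushita [17] improved it to $o(\tau_k^{-1/2})$ in Hilbert space, which is, to our knowledge, the best rate known under (H). Faster rates require further assumptions, such as the error bounds of Borwein, Li and Tam [3], or a different algorithm [4], [14].

Finite dimension might appear to offer nothing more, since Gu and Yang [11] showed that, for $\alpha_k=1/2$, the worst case at any prescribed iteration is a plane rotation. That rotation, however, changes with the iteration count. In this paper we fix the map and ask how slowly it can converge *throughout* a run. Let $\beta_n$ be the supremum of the numbers $\beta$ such that
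$$\liminf_{k\to\infty}\tau_k^{\beta}r_k=0$$
for every instance of (1) in $R^n$ satisfying (H). The results above give $\beta_n\ge1/2$. Define
$$b_m=\min_{\lambda\ge1}\frac{\lambda^m+2}{2(\lambda^{m-1}+1)}\in\Big(\frac12,\frac34\Big],\qquad m\ge1.\tag{2}$$
We prove that
$$\beta_n\ge b_{\lfloor n/2\rfloor}\ \text{ for all }n\ge2,\qquad\text{with equality for every odd }n\ge9.$$

The reason is that slow convergence forces the iterates to rotate. Averaging eventually damps a rotation of any fixed frequency, so a slow run needs a succession of frequencies. Distinct frequencies at comparable scales occupy almost orthogonal planes, and $R^n$ has room for only $\lfloor n/2\rfloor$ of them. The qualitative principle that nonexpansive dynamics become isometric in the limit is classical (see Dafermos and Slemrod [7]). We need a version of it with error bounds.

Section 2 proves the improved convergence theorem. It also shows that the classical bound can be nearly attained on at most $n+1$ ranges of scales. Section 3 gives the matching examples, Section 4 treats variational inequalities, and Section 5 lists open questions.

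We close this introduction with some notation. For real $t\ge0$, let $k(t)$ be the index with $\tau_{k(t)}\le t<\tau_{k(t)+1}$, and put $r(t)=r_{k(t)}$. We exclude the trivial case $d=0$. In the proofs of Section 2, an affine change of variables lets us assume that
$$G=I,\qquad T(0)=0,\qquad \|x_1\|=d=1.$$
The map $A=I-T$ is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ on $K$.

## 2 Residuals of averaging schemes in finite dimensions

We assume (H) throughout this section. The first lemma is standard.

**LEMMA 1:**
The sequences $\|x_k\|$ and $r_k$ are nonincreasing, and $r(t)\le t^{-1/2}$ for $t>0$.

**Proof:** We have
$$\|x_{k+1}\|^2=(1-\alpha_k)\|x_k\|^2+\alpha_k\|Tx_k\|^2-\alpha_k(1-\alpha_k)r_k^2\le\|x_k\|^2-\alpha_k(1-\alpha_k)r_k^2.$$
Also, $r_{k+1}\le\|x_{k+1}-Tx_k\|+\|x_k-x_{k+1}\|=r_k$. Hence $t\,r(t)^2\le\int_0^tr(s)^2ds\le1$. Q.E.D.

We join the iterates by a polygonal path. Let $\sigma_k=\sum_{j<k}\alpha_j$. For $\sigma_k\le u<\sigma_{k+1}$, define
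$$y(u)=x_k,\qquad z(u)=Ax_k,\qquad x(u)=x_k-(u-\sigma_k)Ax_k.$$
The path $x$ is continuous, $x'=-z$ almost everywhere, $\|x(u)\|\le1$, and $\|x(u)-y(u)\|\le\|z(u)\|$. For $t\ge1$, define the window
$$I_t=[\sigma_{k(t)},\ \sigma_{k(t)}+t].$$
From the left endpoint of $I_t$ onward, $\|z(u)\|\le r(t)$.

The next lemma says that the path cannot turn too quickly unless the residual drops. It is a local relative of the estimates in [1], [6]. The proof compares each iterate with an exponentially weighted past, a device familiar from the multipliers of Zames and Falb [19].

**LEMMA 2:**
Let $t\ge1$, $v=r(t)>0$, $u\in I_t$ and $1\le L\le\sqrt t$. Then
$$\max_{0\le h\le L}\|x(u+h)-x(u)\|\ \ge\ \frac{L\,r(4t)^2}{44\,v}-2v.$$

**Proof:** Let $\rho$ be the left side plus $2v$, and let $j$ satisfy $\sigma_j\le u<\sigma_{j+1}$. Since increments of $\tau$ do not exceed those of $\sigma$, we have $\tau_j\le2t$. Therefore
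$$\tau_{k(4t)}-\tau_j\ge 2t-1/4\ge L^2.\tag{3}$$

Let $\nu_j$ be the distribution of $y(u+h)$ for $h$ uniform on $[0,L]$. For $k\ge j$, put $\eta_k=\alpha_k/L$ and $\nu_{k+1}=(1-\eta_k)\nu_k+\eta_k\delta_{x_k}$. For a random point $X$ with distribution $\nu_k$, let $\bar x_k$ and $\bar z_k$ be the means of $X$ and $AX$, and let
$$\Delta_k=\operatorname{Var}X-\operatorname{Var}TX,\qquad\text{where }\operatorname{Var}X=E\|X-EX\|^2.$$
The variance is half the mean squared distance between two independent copies, so $\Delta_k\ge0$. Set
$$e_k=x_k-\bar x_k,\qquad g_k=Ax_k-\bar z_k,\qquad h_k=e_k+L\bar z_k.$$
Then $\|g_k\|\le2v$, and direct substitution gives
$$\bar z_{k+1}=\bar z_k+\eta_kg_k,\qquad h_{k+1}=(1-\eta_k)h_k,$$
$$\Delta_{k+1}=(1-\eta_k)\big[\Delta_k+\eta_k(\|e_k\|^2-\|e_k-g_k\|^2)\big].$$
Because $\Delta_{k+1}\ge0$, the bracket is at least $\Delta_{k+1}$. Consequently $\Phi_k=\Delta_k+L\|\bar z_k\|^2$ satisfies
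$$\Phi_{k+1}-\Phi_k\le2\eta_k\langle h_k,g_k\rangle-\frac{\alpha_k(1-\alpha_k)}{L}\|g_k\|^2.\tag{4}$$

The support of $\nu_j$ lies within distance $\rho$ of $x_j$, and $\|\bar z_j\|\le\min(v,\rho/L)$. Thus $\|h_j\|\le2\rho$ and $L\|\bar z_j\|^2\le\rho v$. Also,
$$\Delta_j\le2E\langle X-\bar x_j,AX-\bar z_j\rangle\le2\rho v.$$
Since $\sum_k\eta_k\|h_k\|\le\|h_j\|$, summing (4) shows that for all $l\ge j$,
$$L\|\bar z_l\|^2+\frac1L\sum_{j\le k<l}\alpha_k(1-\alpha_k)\|g_k\|^2\le\Phi_j+4v\|h_j\|\le11\rho v.$$
By (3), some $k$ with $j\le k<k(4t)$ has $\|g_k\|^2\le11\rho v/L$. The same bound holds for $\|\bar z_k\|^2$. Hence $r(4t)^2\le\|g_k+\bar z_k\|^2\le44\rho v/L$. Q.E.D.

We next show that, on average, $A$ acts on the path like a skew-symmetric matrix.

**LEMMA 3:**
Let $1\le t\le t'$. The function $P(u)=\langle z(u),y(u)\rangle$ is nonnegative, and $\int_{I_t}P\le3/2$. Moreover, the kernel
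$$\kappa(u,u')=\langle z(u),x(u')\rangle+\langle x(u),z(u')\rangle$$
has mean absolute value at most $14/t$ on $I_t\times I_{t'}$.

**Proof:** Monotonicity and $A0=0$ give $P\ge0$. Since $P\le-\frac12(\|x\|^2)'+1/t$ on $I_t$, its integral is at most $3/2$.

Monotonicity at the points $y(u)$ and $y(u')$ gives
$$\kappa(u,u')\le P(u)+P(u')+2/t.$$
Hence the positive part $\kappa^+$ has mean at most $5/t$. The integral of $z$ over any interval has norm at most 2, so the mean of $\kappa$ has absolute value at most $4/t$. Now use $|\kappa|=2\kappa^+-\kappa$. Q.E.D.

Fix $\Lambda>1$, let $N$ be large, and write $\ell=\ln N$. Call a time $t\in[N,N^\Lambda]$ **regular** if
$$r(t)\ge t^{-3/4}\quad\text{and}\quad r(4t)\ge r(t)/\ell.$$
The next lemma attaches a frequency to each regular time.

**LEMMA 4:**
Suppose that $N$ exceeds a constant depending only on $\Lambda$. Let $t$ be regular and put $v=r(t)$. There are a number $\theta=\theta(t)$ with
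$$v\,\ell^{-4}\le\theta\le\ell^4t^{-1/2},\tag{5}$$
a compactly supported Lipschitz function $w:R\to\mathbb C$ with $\int|w'|\le2\theta$, and a set $U$ of measure at least $t\ell^{-22}$, with the following property. For $u\in U$, the function $w(\cdot-u)$ is supported in $I_t$, and the vectors
$$\xi(u)=\int w'(s-u)x(s)\,ds,\qquad\zeta(u)=\int w'(s-u)z(s)\,ds$$
of $\mathbb C^n$ satisfy
$$\|\xi(u)\|\ge v\ell^{-11},\qquad\|\zeta(u)-\mathrm i\theta\xi(u)\|\le2\ell^{-3}\theta\|\xi(u)\|.\tag{6}$$

**Proof:** Here $c$ denotes positive constants depending only on $\Lambda$. Let $Z$ equal $z$ on $I_t$ and vanish elsewhere. With $\widehat Z(\omega)=\int Z(s)e^{-\mathrm i\omega s}ds$, the measure
$$d\mu=(2\pi t)^{-1}\|\widehat Z(\omega)\|^2d\omega$$
is symmetric and has mass at most $v^2$. By Plancherel's theorem,
$$M(h):=\frac1t\int_R\Big\|\int_u^{u+h}Z\Big\|^2du=\int\frac{4\sin^2(\omega h/2)}{\omega^2}\,d\mu(\omega).$$

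For $u$ in the first half of $I_t$, Lemma 2 with $L=\sqrt t$ gives a chord of length $\rho\ge cv\sqrt t\,\ell^{-2}$. The path is $v$-Lipschitz, so
$$\int_0^{\sqrt t}\|x(u+h)-x(u)\|^2dh\ge\frac{\rho^3}{3v}.$$
Averaging over $u$, we find $h\le\sqrt t$ with $M(h)\ge c\,tv^2\ell^{-6}$. On the other hand, with $\Omega=\ell^4t^{-1/2}$,
$$M(h)\le t\,\mu[-\Omega,\Omega]+4tv^2\ell^{-8}.$$
Hence $\mu[-\Omega,\Omega]\ge cv^2\ell^{-6}$.

Now take $h=\ell^4/v$, which is at most $t$. Integrals of $Z$ over intervals have norm at most 2, so $M(h)\le8$. Also $M(h)\ge\frac12h^2\mu[-1/h,1/h]$, and therefore $\mu[-1/h,1/h]\le16v^2\ell^{-8}$. By symmetry,
$$\mu[v\ell^{-4},\Omega]\ge cv^2\ell^{-6}.$$
This range is covered by $O(\ell^{15})$ intervals $[\theta,\theta(1+\ell^{-14})]$ with $\theta$ as in (5). Choose one of mass at least $cv^2\ell^{-21}$, and define
$$L=\ell^{14}/\theta,\qquad w(s)=L^{-1}(1-|s|/L)^+e^{\mathrm i\theta s},\qquad\tilde\xi(u)=\int w(s-u)Z(s)\,ds.$$
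Since $|\widehat w|\ge1/2$ on the chosen interval, Plancherel's theorem and the symmetry of $\mu$ give
$$\int\|\tilde\xi(u)\|^2du\ge c\,tv^2\ell^{-21}.$$

We have $\|\tilde\xi\|\le v$ and $L\le\ell^{18}t^{3/4}$. The points $u$ with $[u-L,u+L]\not\subseteq I_t$ contribute at most $4Lv^2$ to the last integral. Among the others, those with $\|\tilde\xi(u)\|<v\ell^{-11}$ contribute at most $tv^2\ell^{-22}$. The remaining points thus form a set $U$ of measure at least $t\ell^{-22}$.

On $U$, integration by parts gives $\xi=\tilde\xi$. Finally, $\int|w'-\mathrm i\theta w|=2/L=2\theta\ell^{-14}$. This yields both $\int|w'|\le2\theta$ and the second inequality in (6). Q.E.D.

The dimension enters in the following proposition.

**Proposition 1:**
Let $m=\lfloor n/2\rfloor$ and $\varepsilon>0$, and let $N$ exceed a constant depending only on $n,\varepsilon,\Lambda$. Suppose that $t_0<\dots<t_m$ are regular times with $\theta(t_{j-1})\ge(1+\ell^{-2})\theta(t_j)$ for $1\le j\le m$. Then some pair $j\le l$ satisfies
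$$\frac{\theta(t_l)}{t_j\,r(t_j)\,r(t_l)}>N^{-\varepsilon}.\tag{7}$$

**Proof:** For each $t_j$, take the function $w$ of Lemma 4 and its complex conjugate. The conjugate satisfies (6) with $\mathrm i\theta$ replaced by $-\mathrm i\theta$. We obtain $2m+2$ functions $w_p$, with sets $U_p$ and signed frequencies $\omega_p$. For $p\ne q$,
$$|\omega_p-\omega_q|\ge\max(|\omega_p|,|\omega_q|)/(2\ell^2).\tag{8}$$

Choose points $u_p\in U_p$ independently and uniformly, and let $\xi_p,\zeta_p$ be the corresponding vectors. With the Hermitian inner product,
$$Q_{pq}:=\langle\zeta_p,\xi_q\rangle+\langle\xi_p,\zeta_q\rangle=\iint w_p'(s-u_p)\,\overline{w_q'(s'-u_q)}\,\kappa(s,s')\,ds\,ds'.$$
If $p\ne q$ belong to times $t_j\le t_l$, then Fubini's theorem and Lemma 3 give
$$E|Q_{pq}|\le56\,\ell^{44}|\omega_p\omega_q|/t_j.$$
By Markov's inequality, we can fix the points $u_p$ so that every such $|Q_{pq}|$ is at most $(2m+2)^2$ times this bound. By (6),
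$$\big|Q_{pq}-\mathrm i(\omega_p-\omega_q)\langle\xi_p,\xi_q\rangle\big|\le4\ell^{-3}\max(|\omega_p|,|\omega_q|)\,\|\xi_p\|\|\xi_q\|.$$
Using (8) and the lower bound in (6), we obtain
$$\frac{|\langle\xi_p,\xi_q\rangle|}{\|\xi_p\|\|\xi_q\|}\le\frac8\ell+C_n\,\ell^{68}\,\frac{\theta(t_l)}{t_j\,r(t_j)\,r(t_l)}.$$
If (7) fails for all pairs, the right side tends to zero as $N\to\infty$. The Gram matrix of the normalized vectors $\xi_p$ is then nonsingular. This is impossible, since $2m+2>n$. Q.E.D.

We can now prove the main result.

**THEOREM 1:**
Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $\beta<b_m$. There are constants $\Lambda$ and $N_0$, depending only on $n$ and $\beta$, with the following property. Whenever (H) holds and $N\ge N_0$, some $t\in[N,N^\Lambda]$ satisfies
$$r(t)\le d\,t^{-\beta}.$$
Moreover, the iterates (1) converge to a fixed point, and $\liminf_k\tau_k^\beta r_k=0$.

**Proof:** Convergence is [15, Theorem 1]. The assertion about the lower limit follows from the first assertion, applied with a larger exponent below $b_m$. For the first assertion we may assume that $\beta>1/2$.

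By (2), we have $\beta<3/4$ and $\lambda^{m-1}(\beta-\lambda/2)<1-\beta$ for all $\lambda\ge1$. We can therefore choose $0<\varepsilon\le3/4-\beta$ and $q\in(0,1)$ such that
$$\gamma(\lambda):=\frac{\beta-\lambda/2+2\varepsilon}{1-\beta}\le q\,\lambda^{1-m}\qquad\text{for }1\le\lambda\le2.\tag{9}$$
Choose a positive integer $J$ with
$$J\ln(1/q)>(m-1)\ln(1/\varepsilon),\tag{10}$$
and let $\Lambda=2^{J+3}/\varepsilon$. Suppose that $r(t)>t^{-\beta}$ throughout $[N,N^\Lambda]$. Below, $o(\cdot)$ refers to $N\to\infty$ and depends only on $n$ and $\beta$.

*Step 1: records.* Consider the grid of times $4^jN$ in $[N,N^\Lambda/4]$. At each irregular grid time, $r$ drops by a factor exceeding $\ell$ by the next grid time. So there are at most $\Lambda\ell/\ln\ell=o(\ell)$ irregular grid times. We discard them. The logarithms of the remaining grid times leave gaps of length $o(\ell)$ in $[\ell,\Lambda\ell]$. By (5), each remaining time satisfies
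$$\tfrac12\ln t-o(\ell)\le-\ln\theta(t)\le\beta\ln t+o(\ell).\tag{11}$$

Call a remaining time a *record* if its frequency is at most $(1+\ell^{-2})^{-1}$ times the frequency of every earlier remaining time. The first remaining time is a record. Let $t_1<t_2<\cdots$ be the records, and put $S_l=\ln t_l$.

At a time that is not a record, the running minimum of the frequencies decreases by a factor of at most $1+\ell^{-2}$. There are $O(\ell)$ grid times. Hence, until the record following $t_l$ occurs, all frequencies are at least $\theta(t_l)/2$.

By (11) and the bound on the gaps, the next record exists whenever $2S_l\le\Lambda\ell$, and then
$$S_{l+1}\le-2\ln\theta(t_l)+o(\ell)\le2\beta S_l+o(\ell).\tag{12}$$
For these $l$, put $\lambda_l=S_{l+1}/S_l$ and $\gamma_l=\gamma(\lambda_l)$. For large $N$, (12) and (9) give $1<\lambda_l<2$ and $\varepsilon\le\gamma_l<1$.

*Step 2: no number $S\ge2\ell$ belongs to $m$ of the intervals $(\gamma_lS_l,S_l)$.* Suppose that one does. Choose a remaining grid time $t$ with $S-o(\ell)\le\ln t\le S$. The $m$ records in question come after $t$. Together with $t$, they therefore satisfy the separation hypothesis of Proposition 1.

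Let $t_l$ be one of these records, and let $t'\le t_l$ be any of the $m+1$ times. By (12) and $S>\gamma_lS_l$,
$$\ln\frac{\theta(t_l)}{t'\,r(t')\,r(t_l)}\le\Big(\beta-\frac{\lambda_l}2\Big)S_l-(1-\beta)S+o(\ell)\le-2\varepsilon S_l+o(\ell)\le-\varepsilon\ell.$$
For the one remaining pair, $(t,t)$, inequality (11) gives
$$\ln\frac{\theta(t)}{t\,r(t)^2}\le\Big(2\beta-\frac32\Big)\ln t+o(\ell)\le-\varepsilon\ell.$$
Thus (7) fails for every pair, contrary to Proposition 1.

*Step 3: counting.* Let $p$ be the first index with $S_p\ge2\ell/\varepsilon$. Since $\lambda_l<2$, this index exists and $S_p\le4\ell/\varepsilon$. The choice of $\Lambda$ ensures that (12) applies for $p\le l<p+J$. The corresponding $J$ intervals lie in $(\varepsilon S_p,S_{p+J})$, and by Step 2 they cover each point at most $m-1$ times. Integrating with respect to $dS/S$ gives
$$\sum_{l=p}^{p+J-1}\ln\frac1{\gamma_l}\le(m-1)\Big(\ln\frac1\varepsilon+\sum_{l=p}^{p+J-1}\ln\lambda_l\Big).$$
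By (9), $\ln(1/\gamma_l)\ge\ln(1/q)+(m-1)\ln\lambda_l$. These two inequalities contradict (10). Q.E.D.

Theorem 1 shows that small residuals recur. The next theorem shows that residuals near the classical bound are rare.

**THEOREM 2:**
Assume (H). Let $0<\varepsilon\le1$ and $F=10^{14}n^4\varepsilon^{-8}$. Then the set
$$\{t\ge1:\ r(t)\ge\varepsilon d/\sqrt t\}$$
can be covered by $n+1$ intervals of the form $[s,Fs)$.

**Proof:** Start with $[1,F)$, and begin each further interval at the first uncovered point of the set. Such a first point exists because $r$ is right-continuous. If $n+1$ intervals do not suffice, the set contains points $4t_1,\dots,4t_{n+1}$ with $4t_1\ge F$ and $t_{j+1}\ge Ft_j$.

Divide $I_{t_j}$ into $\lceil\sqrt{t_j}\rceil$ equal parts. Their length lies between $\sqrt{t_j}/2$ and $\sqrt{t_j}$. By Lemmas 1 and 2, each part carries a chord of the path of length at least
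$$\varepsilon^2/352-2t_j^{-1/2}\ge\varepsilon^2/400.$$

Let $l>j$, and let $y=x_k$ with $k\ge k(t_l)$. Monotonicity gives $\langle z(u),y\rangle\le P(u)+2t_l^{-1/2}$. Since $\int_{I_{t_j}}P\le3/2$ and $\|\int_{I_{t_j}}z\|\le2$, taking positive parts as in Lemma 3 yields
$$\int_{I_{t_j}}|\langle z(u),y\rangle|\,du\le5+4t_jt_l^{-1/2}.\tag{13}$$
By convexity, (13) also holds for $y=x(u')$ with $u'\in I_{t_l}$.

We choose chords $c_{n+1},\dots,c_1$ in this order, with $c_j$ taken from $I_{t_j}$. Given the later chords, select the part of $I_{t_j}$ on which $\sum_{l>j}|\langle z(u),c_l\rangle|$ has the smallest integral. Take a chord $c_j$ there with $\|c_j\|\ge\varepsilon^2/400$. By (13),
$$\sum_{l>j}|\langle c_j,c_l\rangle|\le t_j^{-1/2}\sum_{l>j}\big(10+8t_jt_l^{-1/2}\big)\le28nF^{-1/2}.$$
Since $28n^2F^{-1/2}<(\varepsilon^2/400)^2$, the Gram matrix of these chords is strictly diagonally dominant. We have found $n+1$ independent vectors in $R^n$, a contradiction. Q.E.D.

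The lower and upper *logarithmic densities* of a set $E\subseteq[1,\infty)$ are the lower and upper limits of $(\ln N)^{-1}\int_{E\cap[1,N]}dt/t$ as $N\to\infty$.

**Corollary 1:**
Assume (H) and $n\ge2$.

1. If $0<\beta<b_{\lfloor n/2\rfloor}$, then $\{t\ge1:r(t)\le d\,t^{-\beta}\}$ has positive lower logarithmic density.
2. If $\delta>0$, then $\{t\ge1:r(t)\ge d\,t^{-1/2-\delta}\}$ has upper logarithmic density at most $8(n+1)\delta$.

**Proof:** For part 1, choose $p>1$ with $p\beta<b_{\lfloor n/2\rfloor}$. For large $N$, Theorem 1 gives $s\in[N^{1/(p\Lambda)},N^{1/p}]$ with $r(s)\le d\,s^{-p\beta}$. Since $r$ is nonincreasing, the set contains $[s,s^p]$. Its lower density is therefore at least $(p-1)/(p\Lambda)$. For part 2, apply Theorem 2 on $[1,N]$ with $\varepsilon=N^{-\delta}$. Q.E.D.

## 3 On the sharpness of the exponent

We use Kirszbraun's theorem [12]: a nonexpansive map from any subset of $R^n$ into $R^n$ extends to a nonexpansive map on $R^n$, in the Euclidean norm. Building examples by extension is a standard technique (see Genel and Lindenstrauss [9]). Throughout this section $\alpha_k=1/2$, so $\tau_k=(k-1)/4$.

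We first show that exceptional iterations cannot be avoided.

**Example:**
Identify $R^2$ with $\mathbb C$. Let $\rho_1=1$, $0<\theta_j\le1/10$ and $\rho_{j+1}=\theta_j^2\rho_j/32$. Put $T(0)=0$. On the annulus $\rho_j/4\le|x|\le\rho_j$, put $T(x)=c_jx$, where $c_j=(1-\theta_j^2)e^{\mathrm i\theta_j}$. If $x$ lies in this annulus and $y$ is zero or lies in a later one, then
$$|Tx-Ty|\le(1-\theta_j^2)|x-y|+2|y|\le|x-y|.$$
Extend $T$ to the plane. Its fixed point set is convex, contains 0 and misses the annuli, so it is $\{0\}$. The iterates from $x_1=1$ therefore tend to 0.

If $|x_k|>\rho_j$, comparison with the nearest point of the $j$th annulus gives $r_k\le2\theta_j\rho_j+2(|x_k|-\rho_j)$. Hence $|x_{k+1}|\ge0.9\rho_j$. So the iterates enter this annulus with modulus at least $0.9\rho_j$.

Since $|1+c_j|/2\ge1-\theta_j^2$, they remain there for at least $k_j=\lfloor\theta_j^{-2}\rfloor$ steps, with residual at least $\theta_j\rho_j/8$. Residuals are nonincreasing, so $\sqrt{k_j}\,r_{k_j}\ge\rho_j/16$. We may choose $\theta_j$ arbitrarily small after $\rho_j$ is fixed. Thus no prescribed rate faster than $k^{-1/2}$ holds at all iterations for every map.

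We next evaluate the constants (2).

**LEMMA 5:**
For $m\le3$, $b_m=3/4$. For $m\ge4$, the minimum in (2) occurs at the unique root $\lambda>1$ of $\lambda^m+m\lambda=2(m-1)$, and
$$b_m=\frac{m\lambda}{2(m-1)},\qquad b_m\lambda^{m-1}>1,\qquad b_m=\frac12+\frac{1+\ln m}{2m}+O\Big(\frac{\ln^2m}{m^2}\Big).$$

**Proof:** The derivative of the quotient in (2) has the sign of the increasing function $\psi(\lambda)=\lambda^m+m\lambda-2(m-1)$, and $\psi(1)=3-m$. This identifies the minimizer and gives the formulas for the minimum.

For $m\ge4$, let $\lambda_0^m=2-2/m$. Bernoulli's inequality gives $m\lambda_0<m+1-2/m$, so $\psi(\lambda_0)<5-m-4/m\le0$. Hence $\lambda^m>2-2/m$, which says that $b_m\lambda^{m-1}>1$.

Finally, $\lambda^m\le m$ gives $\lambda=1+O(\ln m/m)$, and then $\lambda^m=m-O(\ln m)$. Taking $m$th roots gives the expansion. Q.E.D.

In the following construction, $m$ planes take turns carrying a rotation. One further coordinate drifts slowly to zero. Its contraction leaves room to start a new rotation in a plane after the previous one has decayed.

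**THEOREM 3:**
Let $m\ge4$, $n\ge2m+1$ and $\beta>b_m$. There are a map $T:R^n\to R^n$, nonexpansive in the Euclidean norm and with a fixed point, a starting point, and a constant $c>0$ such that the scheme (1) with $\alpha_k=1/2$ satisfies
$$r_k\ge c\,k^{-\beta}\qquad\text{for all }k.$$

**Proof:** We may assume that $n=2m+1$ and $\beta<1$. Let $\lambda$ be as in Lemma 5. Then $\lambda^{m-1}(\beta-\lambda/2)>1-\beta$ and $\beta\lambda^{m-1}>1$. Choose $\varepsilon\in(0,1/2)$ so small that $\chi=\beta-\lambda/2-\lambda\varepsilon$ satisfies
$$\lambda^{m-1}\chi\ge(1+\varepsilon)(1-\beta+2\varepsilon),\quad\ \beta\lambda^{m-1}\ge(1+\varepsilon)(1+2\varepsilon),\quad\ \chi\ge\lambda\varepsilon(1+\varepsilon).\tag{14}$$
Constants below may depend on $m,\beta,\varepsilon$.

*Step 1: the amplitudes.* Set $Q=\lambda^m+2$ and
$$t_l=\exp(\lambda^l),\qquad E_l=t_{l+1}^{1+\varepsilon},\qquad\theta_l=t_{l+1}^{-1/2-\varepsilon},\qquad\rho_l=t_l^{-\beta}/\theta_l=t_l^{-\chi}.$$
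Fix a residue class modulo $m$. For $l$ in this class, call $(E_{l-m},E_l]$ *stage $l$*, and put $\theta(s)=\theta_l$ there. Define a continuous function $H>0$ by the following values, with $\ln H$ linear in $\ln s$ between consecutive nodes.

| $s$ | $E_{l-m}$ | $t_{l-m+1}^{1+2\varepsilon}$ | $t_l$ | $t_{l+1}$ | $E_l$ |
|---|---|---|---|---|---|
| $H(s)$ | $E_{l-m}^{-Q}$ | $\rho_l$ | $\rho_l$ | $t_{l+1}^{-\beta}/\theta_l$ | $E_l^{-Q}$ |

The nodes are increasing by (14). The four slopes do not depend on $l$, so $H$ changes by a bounded factor when $s$ does. The function $H$ rises only on the first piece of each stage, and its maximum on stage $l$ is $\rho_l$. The table and (14) give the following properties.

- (a) $H(s)\le s^{-\varepsilon}$.
- (b) $\theta(s)H(s)\le s^{-\beta}$, with equality on $[t_l,t_{l+1}]$.
- (c) $H(s)\le E_l^{-(1-\beta+2\varepsilon)}$ for $s>E_l$.
- (d) $\theta(s)H(s)\le s^{-1-\varepsilon}$ on the rising pieces.

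Also $\theta(k)^2\le1/k$, and $\sum_k\theta(k)^2<\infty$ because $E_l\theta_l^2=t_{l+1}^{-\varepsilon}$.

Let $\delta_k=k^{-1}\ln\big(H(k)/H(ek)\big)$. Since the slopes are bounded, for $j<k$ we have
$$|\delta_k|\le C/k,\qquad|\delta_j-\delta_k|\le C(k-j)/j^2,\qquad\sum_{p=k_0+1}^k\delta_p=-\ln H(k)+O(1).$$
Here $k_0$ is a fixed large index, the same for all residue classes. Define complex numbers by $y_{k_0}=1$ and
$$g_k:=y_{k-1}-y_k=(\delta_k+\mathrm i\theta(k))\,y_k\qquad(k>k_0).$$
Since $\ln|1+\delta_k+\mathrm i\theta(k)|=\delta_k+O(\delta_k^2+\theta(k)^2)$, the ratio $|y_k|/H(k)$ lies between two positive constants.

*Step 2: approximate monotonicity.* For $k_0<j<k$, put $h=k-j$ and
$$B_{jk}=j^{-1-2\varepsilon}\min(1,h/j)^2.$$
We claim that, for the real inner product on $\mathbb C$,
$$\langle g_j-g_k,y_j-y_k\rangle\ge-CB_{jk}.\tag{15}$$
The left side equals
$$\frac{\delta_j+\delta_k}2|y_j-y_k|^2+\frac{\delta_j-\delta_k}2\big(|y_j|^2-|y_k|^2\big)+(\theta(k)-\theta(j))\langle\mathrm iy_j,y_k\rangle.\tag{16}$$

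The third term vanishes when $j$ and $k$ lie in the same stage. Otherwise, let $j$ lie in stage $l$, so that $j\le E_l<k$. If $k\le2j$, both indices are within a factor of 2 of $E_l$, and the term is $O(j^{-2Q})=O(B_{jk})$. If $k>2j$, then (b) and (c) bound its absolute value by
$$Cj^{-\beta}E_l^{-(1-\beta+2\varepsilon)}\le CB_{jk}.$$

If $k>2j$, the first two terms of (16) are $O(B_{jk})$ by (a). Suppose then that $k\le2j$. Each step between $j$ and $k$ changes the squared modulus of $y$ by $O(j^{-1-2\varepsilon})$. So the second term is $O(h^2j^{-3-2\varepsilon})=O(B_{jk})$.

The first term is nonnegative unless $[j,2ej]$ contains a point $s$ of a rising piece. In that case, consider $j<p\le k$. If $p$ and $s$ lie in the same stage, then $\theta(p)H(p)\le Cj^{-1-\varepsilon}$ by (d). If they do not, a stage endpoint lies between them, and $H(p)\le Cj^{-Q}$. In both cases, using (a) as well, $|g_p|\le Cj^{-1-\varepsilon}$. Hence $|y_j-y_k|\le Chj^{-1-\varepsilon}$, and the first term is $O(B_{jk})$. This proves (15).

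*Step 3: the map.* Let $y^{(1)},\dots,y^{(m)}$ be the sequences obtained from the $m$ residue classes. In $R\times\mathbb C^m=R^n$, set
$$X_k=(Mk^{-\varepsilon},y_k^{(1)},\dots,y_k^{(m)}),\qquad D_k=X_{k-1}-X_k.$$
For $k_0<j<k$, the first coordinates of $X_j-X_k$ and $D_j-D_k$ are at least $cMj^{-\varepsilon}\min(1,h/j)$ and $cMj^{-1-\varepsilon}\min(1,h/j)$, respectively. Their product is at least $c^2M^2B_{jk}$. By (15), a large constant $M$ therefore ensures that
$$\langle D_j-D_k,X_j-X_k\rangle\ge0\qquad\text{for all }j,k>k_0.$$
This says exactly that the assignment $T(X_k+D_k)=X_k-D_k$ is nonexpansive. Extend it to $R^n$. Since $X_k\to0$, continuity gives $T(0)=0$.

Now $X_k+D_k=X_{k-1}$ and $\frac12(X_{k-1}+TX_{k-1})=X_k$. Thus the points $X_k$ are the iterates of (1) started at $X_{k_0}$, and the residual at $X_{k-1}$ is $2\|D_k\|$. Every large $k$ lies in some $[t_l,t_{l+1}]$, where (b) gives $\|D_k\|\ge ck^{-\beta}$. Renumbering the iterates and decreasing $c$ completes the proof. Q.E.D.

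Theorems 1 and 3 and Lemma 5 give the following conclusion.

**Corollary 2:**
For every odd $n\ge9$, $\beta_n=b_{(n-1)/2}$. For every even $n\ge10$, $b_{n/2}\le\beta_n\le b_{n/2-1}$. As $n\to\infty$,
$$\beta_n=\frac12+\frac{1+\ln(n/2)}{n}+O\Big(\frac{\ln^2n}{n^2}\Big).$$

**Remarks:**

1. Numerically, $\beta_9\approx0.743$, $\beta_{21}\approx0.665$ and $\beta_{101}\approx0.550$. For $2\le n\le7$, Theorem 1 gives $\beta_n\ge3/4$.
2. Since $\beta_n\to1/2$, no exponent above $1/2$ holds in all dimensions, even along subsequences.

## 4 Applications to variational inequality algorithms

The variational inequality $VI(f,K)$ asks for $x^*\in K$ such that $f(x^*)^t(x-x^*)\ge0$ for all $x\in K$. For $\rho>0$, its solutions are the fixed points of
$$T_\rho(x)=Pr_K^G(x-\rho G^{-1}f(x)),$$
where $Pr_K^G$ is the projection onto $K$ in the $G$-norm. Suppose that $f$ is strongly-f-monotone (cocoercive) with constant $a>0$, that is,
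$$[f(x)-f(y)]^t(x-y)\ge a\|f(x)-f(y)\|^2\qquad\text{for }x,y\in K.$$
Let $g_{\min}$ be the smallest eigenvalue of $G$. By [15, Lemma 7], $T_\rho$ is nonexpansive in the $G$-norm when $0<\rho\le2ag_{\min}$.

**THEOREM 4:**
Let $n\ge2$ and $\beta<b_{\lfloor n/2\rfloor}$.

1. Suppose that $VI(f,K)$ has a solution and that $f$ and $\rho$ are as above. If $\tau_k\to\infty$, the scheme (1) applied to $T_\rho$ satisfies $\liminf_k\tau_k^\beta\|x_k-T_\rho(x_k)\|_G=0$.
2. Let $B$ be a maximal monotone operator on $R^n$ with a zero. The proximal iterates $x_{k+1}=(I+B)^{-1}x_k$ satisfy $\liminf_kk^\beta\|x_{k+1}-x_k\|=0$.

For odd $n\ge9$, both assertions fail for every $\beta>b_{\lfloor n/2\rfloor}$.

**Proof:** Part 1 is Theorem 1. For part 2, recall that the maps $2(I+B)^{-1}-I$, with $B$ maximal monotone, are exactly the nonexpansive maps of $R^n$ (see [2, Chapter 23]). Under this correspondence the proximal algorithm is (1) with $\alpha_k=1/2$. So part 2 and its sharpness follow from Theorems 1 and 3.

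For the sharpness of part 1, let $T$ be the map of Theorem 3. Take $K=R^n$, $G=I$, $f=I-T$, $a=1/2$ and $\rho=1$. Then $T_\rho=T$. Q.E.D.

## 5 Conclusions and open questions

Under the hypotheses of the convergence theorem in [15], the residual of the averaging scheme in $R^n$ repeatedly falls below the classical bound by a power of $\tau_k$. We determined the best exponent exactly in odd dimensions $n\ge9$, and asymptotically as $n\to\infty$. Every exponent below $b_{\lfloor n/2\rfloor}$ is achieved on a set of times of positive logarithmic density, although no exponent above $1/2$ can be guaranteed at all iterations.

Three questions remain open.

*What is $\beta_n$ for even $n$, and for $n=3,5,7$?* Our construction needs a coordinate outside the rotating planes. It also uses the inequality $b_m\lambda^{m-1}>1$, which fails for $m\le3$.

*For odd $n\ge9$, is $\liminf_k\tau_k^{\beta_n}r_k$ always zero?*

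*Does a similar improvement hold for non-Euclidean norms on $R^n$?*
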